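\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\allowdisplaybreaks

\title{Hiding arbitrary solutions in model RB:\\ When forced instances stop resembling unforced ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many solutions, in arbitrary relative position, can be hidden in model RB with $n$ variables, arity $k$, domain size $d=n^\alpha$ ($\alpha>1/k$), density $r$ and threshold $r_c$. Zhou argued that two arbitrary hidden solutions preserve the distribution and the hardness of the instances, and asked for the largest such number. We find three scales.

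The distribution tolerates only a bounded number. This number is asymptotic to $(r_c/r)^{k/(k-1)}$ as $r/r_c\to0$, and it equals one just below $r_c$. For $k=2$, two solutions can already fail once $r>\frac{2+\sqrt2}{4}r_c$.

For $r$ near $r_c$ there is an explicit sharp threshold $t^*=\Theta(\ln n)$. Below it, every arrangement is invisible to tests of nearly linear degree. Above it, some arrangement is detected with logarithmic degree.

For every $r>r_c/k$, suitably arranged hidden solutions make the instance solvable with high probability: $O(\ln n)$ of them in time $n^{O(\ln n)}$, and $O(\sqrt{d\ln n})$ of them in polynomial time. If $\alpha\ge1/(k-1)$, any $d^{1/2-\eps}$ hidden solutions are invisible to polynomials of logarithmic degree.
\end{abstract}

\section{Introduction}

Satisfiable benchmarks for constraint satisfaction problems (CSPs) are usually made by choosing solutions first and then drawing constraints that respect them. The danger is that the constraints give the solutions away. Much work has therefore gone into hiding solutions quietly, for random $k$-SAT \cite{AJM}, for colouring \cite{KZ}, and for cliques with a view to cryptography \cite{JP}.

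Model RB is a random CSP with growing domains and an exactly known satisfiability threshold $r_c$ \cite{XL00}. Its instances are backtrack-free below $r_c/k$ and not above \cite{LLX}. Near $r_c$, as far as we know, no subexponential algorithm is available. Forced instances with one hidden solution were studied in \cite{XL06,XBHL} and are widely used as benchmarks.

Zhou \cite{Zhou} showed that two \emph{arbitrary} hidden solutions, with any overlap, leave the expected number of solutions asymptotically unchanged. That paper inferred that the distribution and the hardness are unchanged too, and asked how many solutions can be hidden before such properties are lost. For $k$-SAT, Ahmadi et al.\ \cite{Ahm} have since hidden several solutions of arbitrary geometry from statistical query algorithms. For model RB we know of no earlier result on more than two arbitrary solutions, and of no way to make forced instances easy by arranging a few hidden solutions.

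In this paper we address Zhou's question for solutions in arbitrary position, with domain size $d=n^\alpha$ and $\alpha>1/k$. The expected number of solutions turns out to be a poor guide. Under the assumptions of \cite{Zhou} it is unchanged by any $n^{o(1)}$ hidden solutions, while the ensemble changes much earlier.
\begin{itemize}
\item \emph{Constantly many solutions.} We find the exact density at which a given bounded configuration becomes statistically visible. As $r/r_c\to0$, the number of arbitrary solutions that can be hidden is $(1+o(1))(r_c/r)^{k/(k-1)}$, and Reed--Solomon codes are asymptotically the worst configurations. Close to $r_c$ not even two can be hidden, so the equivalence stated in \cite{Zhou} needs a restriction on $r$.
\item \emph{Logarithmically many solutions.} For every $r>r_c/k$ we construct $O(\ln n)$ assignments whose forced instances are solved in time $n^{O(\ln n)}$. For $r$ near $r_c$ we locate, with its leading constant, the number of solutions at which the degree needed to detect the worst configuration drops from $n^{1-o(1)}$ to $O(\ln n)$.
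\item \emph{About $\sqrt d$ solutions.} For $r>r_c/k$, the same construction with $O(\sqrt{d\ln n})$ assignments is solved in polynomial time. For $\alpha\ge1/(k-1)$ we match the exponent $1/2$ by a lower bound against low-degree polynomial tests.
\end{itemize}
The degree bounds are unconditional, but they concern restricted classes of tests. They are evidence of computational hardness and not proofs of it; see \cite{Mao}.

The construction rests on a local effect. Suppose that many hidden solutions differ at a variable $x$ and agree on its neighbours. The common values of the neighbours then leave many values available at $x$. For $r>r_c/k$ and enough hidden solutions, no other values of the neighbours do so at a typical $x$. A neighbourhood has only $O(\ln n)$ variables, so it can be searched exhaustively. The matching lower bound uses a charging argument to show that, near $r_c$, no other local structure becomes informative earlier than these stars.

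Several ingredients come from earlier work. First moment bounds that exclude pairs of solutions with certain overlaps in model RB appear in \cite{XZLG}. For a general subgraph planted in $G(n,p)$, the roles of subgraph density and of stars are known \cite{EH,YZZ}, and our Theorem \ref{thm:stat} is an analogue of the density criterion in \cite{EH}. Our polynomial-time algorithm adapts Ku\v{c}era's degree count for planted cliques \cite{Kuc}. The low-degree framework is from \cite{Hop,Kun}.

Section \ref{sec:main} defines the model and states the results, which are proved in Sections \ref{sec:stat}--\ref{sec:mean}. Section \ref{sec:mis} translates the algorithms to hidden independent sets, and Section \ref{sec:concl} lists open questions.

\section{Model RB and main results}\label{sec:main}

\subsection{Model RB}

Throughout, $k\ge2$, $\alpha>1/k$, $0<p<1$ and $r>0$ are constants. Put $q=1-p$, and treat
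\[
d=n^\alpha,\qquad m=rn\ln n,\qquad D=d^k,\qquad K=qD
\]
as integers. An \emph{unforced} instance, whose law we denote by $\PP_0$, has
\begin{itemize}
\item $n$ variables, each with domain $\{0,\dots,d-1\}$;
\item $m$ independent constraints $(X_e,R_e)$. The \emph{scope} $X_e$ is a uniform sequence of $k$ distinct variables, and the \emph{relation} $R_e$ is a uniform set of $K$ allowed tuples out of the $D$ possible ones.
\end{itemize}
Write $H=(X_1,\dots,X_m)$ for the constraint hypergraph, and set
\[
r_c=\frac{\alpha}{\ln(1/q)},\qquad \rho=\frac r{r_c},\qquad L=r_c\ln n,\qquad\text{so that}\quad q^{L}=\frac1d,\quad m=\rho nL .
\]
For $k\ge1/q$, the satisfiability threshold is $r_c$ \cite{XL00}. We abbreviate ``with probability tending to one'' to whp.

\medskip
\emph{\textbf{Hiding a configuration.}} A \emph{configuration} $\Sigma=\Sigma_n$ is a nonempty set of at most $K$ assignments. A \emph{forced} instance, with law $\PP_\Sigma$, is generated as follows.
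\begin{itemize}
\item Relabel $\Sigma$ by a uniform permutation of the variables and by independent uniform permutations $\pi_x$ of the domains.
\item Independently, draw $H$ as above.
\item Let $P_e$ be the set of restrictions to $X_e$ of the relabelled assignments; these are the \emph{hidden tuples}. Draw each $R_e$ independently and uniformly among the $K$-sets containing $P_e$.
\end{itemize}
This is the generator of \cite{XL06,Zhou}, with the relative position of the solutions prescribed and everything else random. It differs from conditioning an unforced instance on having these solutions, which would also bias the scopes.

\medskip
\emph{\textbf{Low-degree tests.}} Let $f$ be a real function of the instance. It has \emph{constraint degree} at most $\ell$ if, for each $H$, it is a sum of functions of at most $\ell$ relations each. It has \emph{polynomial degree} at most $\ell$ if, for each $H$, it is a polynomial of degree at most $\ell$ in the indicators $\one[w\in R_e]$. The first class contains the second. For either class let
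\[
\Adv=\sup_f\frac{|\E_\Sigma[f\mid H]-\E_0[f\mid H]|}{\sqrt{\operatorname{Var}_0(f\mid H)}} .
\]
We call $\Sigma$ \emph{invisible} to the class if $\Adv\to0$ in probability over $H$.

\subsection{Main results}

Let $V_x=\{\sigma(x):\sigma\in\Sigma\}$. A \emph{selection} $U$ is a family of subsets $U_x\subseteq V_x$. Its size is $|U|=\sum_x|U_x|$ and its \emph{support} is $\{x:U_x\ne\emptyset\}$. For a scope $X$, let $y_X(U)$ be the number of distinct restrictions $\sigma|_X$, $\sigma\in\Sigma$, that lie in $\prod_{x\in X}U_x$. With $X$ uniform, define
\[
\kappa(\Sigma)=\max_{|U|\ge1}\frac{n\,\E[y_X(U)]}{|U|}.
\]
This density decides whether a bounded configuration can be hidden.

\begin{theorem}\label{thm:stat}
Fix an integer $t$ and $0<\eps<1$, and let $|\Sigma|\le t$. Then
\[
\lim_{n\to\infty}\TV(\PP_\Sigma,\PP_0)=
\begin{cases}0&\text{if }\rho\kappa(\Sigma)\le1-\eps,\\ 1&\text{if }\rho\kappa(\Sigma)\ge1+\eps.\end{cases}
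\]
\end{theorem}

For $0<\rho<1$, let $T(\rho)$ be the largest $t$ such that $\TV(\PP_\Sigma,\PP_0)\to0$ for every sequence of configurations of size at most $t$.

\begin{corollary}\label{cor:T}
The number $T(\rho)$ is finite, and $T(\rho)\sim\rho^{-k/(k-1)}$ as $\rho\to0$. Moreover, let
\[
\rho_2=\min_{0\le s\le1}\frac{2-s}{2-s^k}<1 .
\]
Then $T(\rho)\ge2$ for $\rho<\rho_2$, and $T(\rho)=1$ for $\rho_2<\rho<1$. For $k=2$ we have $\rho_2=(2+\sqrt2)/4\approx0.854$.
\end{corollary}

Thus for $\rho<\rho_2$ every algorithm has the same success probability, up to $o(1)$, with two arbitrary hidden solutions as with none. This is the assertion of \cite[Theorem 4]{Zhou}. For $\rho_2<\rho<1$ the assertion fails, if only for an exponential-time algorithm: run a distinguishing test, and search exhaustively when it accepts.

We turn to efficient algorithms. Let $\lambda>kr$ be the root of $\lambda\ln\frac{\lambda}{kr}-\lambda+kr=1$; this is the constant in the maximum degree $\lambda\ln n$ of $H$. Put
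\[
\delta=\max\Big\{k,\frac{\lambda}{r_c}\Big\},\qquad t^*=\frac{(k-1)\delta}{\delta-1}\,L .
\]
Note that $(k-1)L<t^*\le kL$. Since $\lambda>kr$ and $\lambda$ is continuous in $r$, there is $r_0<r_c$ such that $\lambda\ge kr_c$ for all $r\ge r_0$.

\begin{theorem}\label{thm:log}
Fix $0<\eps<1$.
\begin{itemize}
\item[(a)] There is a constant $A$ such that every configuration of size at most $(1-\eps)t^*$ is invisible to constraint degree $n/(\ln n)^A$.
\item[(b)] Suppose that $\lambda\ge kr_c$. Then some configuration of size at most $(1+\eps)t^*$ is not invisible to constraint degree $O(\ln n)$. For this configuration, $\PP_\Sigma$ and $\PP_0$ can be distinguished with error $o(1)$ in time $n^{O(\ln n)}$.
\end{itemize}
\end{theorem}

With a larger constant, a solution can be found as well.

\begin{theorem}\label{thm:solve}
Suppose that $r>r_c/k$. There is a configuration $\Sigma$ of size $O(\ln n)$ and a deterministic algorithm, running in time $n^{O(\ln n)}$, that whp finds a solution of an instance drawn from $\PP_\Sigma$.
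\end{theorem}

\begin{theorem}\label{thm:sqrt}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that $r>r_c/k$. There is a configuration $\Sigma$ of size $O(\sqrt{d\ln n})$ and a deterministic polynomial-time algorithm that whp finds a solution of an instance drawn from $\PP_\Sigma$.
\item[(b)] Fix $\eps>0$ and $0<\xi<k/(k-1)$. Every configuration with $|\Sigma|^2\le n^{-\eps}\min\{d,d^k/n\}$ is invisible to polynomial degree $(\ln n)^\xi$. The minimum equals $d$ when $\alpha\ge1/(k-1)$.
\end{itemize}
\end{theorem}

Finally, let $N$ be the number of solutions. Its mean does not register the effects in Theorems \ref{thm:stat}, \ref{thm:log} and \ref{thm:solve}.

\begin{proposition}\label{prop:mean}
Suppose that $r<r_c$, $k\ge1/q$ and $|\Sigma|=n^{o(1)}$. Then $\E_\Sigma[N]/\E_0[N]\to1$.
\end{proposition}

In the proofs we condition on the permutation of the variables and absorb it into $\Sigma$. Our upper bounds on $\TV$ and $\Adv$ are uniform in this permutation, so they survive averaging over it. The algorithms do not use it.

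\section{Proof of Theorem \ref{thm:stat}}\label{sec:stat}

We begin with two propositions that are also used later.

\begin{proposition}\label{prop:H}
For each $0<\eta\le1$ there is a constant $A$ such that whp
\begin{itemize}
\item[(H1)] the maximum degree $\Delta$ of $H$ is at most $(\lambda+\eta)\ln n$;
\item[(H2)] every set $S$ of at most $kn/(\ln n)^A$ variables contains at most $(1+\eta)|S|/(k-1)$ scopes, counted with multiplicity.
\end{itemize}
\end{proposition}

\begin{proof}
Each degree is $\mathrm{Bin}(m,k/n)$. For $a>kr$, it exceeds $a\ln n$ with probability at most $n^{-(a\ln(a/kr)-a+kr)}$ by the Chernoff bound. This gives (H1).

For (H2), put $\beta=(1+\eta)/(k-1)$ and take $A>\beta/\eta$. For $v\le kn/(\ln n)^A$, some $v$-set contains $j=\lceil\beta v\rceil$ scopes with probability at most
\[
\binom nv\binom mj\Big(\frac vn\Big)^{kj}
\le\Big(\frac{\ee n}v\Big)^v\Big(\frac{\ee r\ln n}{\beta}\Big(\frac vn\Big)^{k-1}\Big)^{j}
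\le\Big(O\big((\ln n)^\beta\big)\Big(\frac vn\Big)^{\eta}\Big)^v .
\]
The last base is $o(1)$ uniformly in $v$, so the sum over $v\ge1$ is $o(1)$.
\end{proof}

Write $y_e=y_{X_e}$ and $Y(U)=\sum_ey_e(U)$. Call a set $S$ of variables \emph{connected} if the scopes contained in $S$ cover it and form a connected hypergraph.

\begin{proposition}\label{prop:crit}
Let $|\Sigma|\le t=O(\ln n)$, let $H$ satisfy (H1) and (H2), and fix $0<\theta<1$ and $u_0$. Suppose that
\begin{equation}\label{eq:sparse}
Y(U)\le(1-\theta)L|U|
\end{equation}
whenever $|U|\ge u_0$ and the support of $U$ is connected and has at most $k\ell$ variables. Then $\Adv=o(1)$ for constraint degree $\ell$, uniformly in $\Sigma$, $H$ and $\ell$.
\end{proposition}

\begin{proof}
A uniform relation contains $c$ given tuples with probability $\mu(c)=\prod_{i<c}\frac{K-i}{D-i}$. Put $\Lambda_P(R)=\one[P\subseteq R]/\mu(|P|)$. Given $H$, the likelihood ratio is $\E_\pi\prod_e\Lambda_{P_e}(R_e)$, and $1+\Adv^2$ is the squared norm of its orthogonal projection onto the class of tests. The relations are independent under $\PP_0$, so this projection is $\E_\pi\sum_{|F|\le\ell}\prod_{e\in F}(\Lambda_{P_e}-1)$. Hence, with an independent relabelling $\pi'$ and its hidden tuples $P'_e$,
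\[
1+\Adv^2=\E_{\pi,\pi'}\sum_{|F|\le\ell}\prod_{e\in F}(g_e-1),\qquad g_e=\langle\Lambda_{P_e},\Lambda_{P'_e}\rangle .
\]

Let $c=|P_e|=|P'_e|$ and $z_e=|P_e\cap P'_e|$. Then $g_e=\mu(2c-z_e)/\mu(c)^2$. The factors $\frac{K-i}{D-i}$ decrease in $i$, and for $i<2t$ they lie between $q_1=q-2t/D$ and $q$. Therefore
\[
1-2t^2/K\le g_e\le q_1^{-z_e}.
\]

Define a random selection $W$ by $W_x=\{a\in V_x:\pi_x(a)\in\pi'_x(V_x)\}$. The sets $W_x$ are independent, $\Pr[W_x\supseteq U_x]\le(t/d)^{|U_x|}$, and $z_e\le y_e(W)$. With $a_e=q_1^{-y_e(W)}-1$ we get $|g_e-1|\le a_e+2t^2/K$. Since $\alpha k>1$ gives $mt^2/K\to0$,
\[
1+\Adv^2\le(1+o(1))\sum_{|F|\le\ell}\E\prod_{e\in F}a_e
\le(1+o(1))\exp\Big(\sum_{\substack{F\text{ connected}\\1\le|F|\le\ell}}\E\prod_{e\in F}a_e\Big).
\]
The second step holds because the expectation factors over the components of $F$.

Let a connected family $F$ cover the set $S$. Its product vanishes unless the restriction $U$ of $W$ to $S$ has support $S$. For a fixed $U$, the sum of the products over all $F$ is at most $q_1^{-Y(U)}$. So the exponent is at most
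\begin{equation}\label{eq:cluster}
\sum_U(t/d)^{|U|}q_1^{-Y(U)},
\end{equation}
where $U$ ranges over the selections whose support is connected and has between $k$ and $k\ell$ variables.

Such a $U$ is a connected set in the graph on the pairs $(x,a)$, $a\in V_x$, in which two pairs are adjacent if their variables coincide or share a scope. This graph has at most $nt$ vertices and degree $O(\ln^2n)$. So there are at most $n(\ln n)^{O(u)}$ such selections of size $u$.

Fix a constant $u_1\ge\max\{u_0,4/(\theta\alpha)\}$. If $|U|<u_1$, then $Y(U)=O(1)$ by (H2). If $|U|\ge u_1$, then $q_1^{-Y(U)}\le d^{(1-\theta/2)|U|}$ by \eqref{eq:sparse}. Thus \eqref{eq:cluster} is at most
\[
n^{1+o(1)}d^{-k}+n\sum_{u\ge u_1}\big(n^{o(1)}d^{-\theta/2}\big)^u=o(1).\qedhere
\]
\end{proof}

\subsection{$\rho\kappa(\Sigma)\le1-\eps$}

We show that whp \eqref{eq:sparse} holds for all $U$, with $\theta=\eps/2$. Apply Proposition \ref{prop:H} with $\eta=1$. If $|U|\le n/(\ln n)^A$, then (H2) gives $Y(U)\le2t|U|=o(L|U|)$.

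Now let $u=|U|>n/(\ln n)^A$. Here $Y(U)$ is a sum of independent variables in $[0,t]$, with mean at most $\rho\kappa(\Sigma)Lu\le(1-\eps)Lu$. By the Chernoff bound, \eqref{eq:sparse} fails with probability $\exp(-\Omega(u\ln n))$. There are at most $\binom{nt}u\le\exp(O(u\ln\ln n))$ selections of size $u$, so a union bound applies.

Take $\ell=m$ in Proposition \ref{prop:crit}. The class of tests then contains all functions, so the total variation distance given $H$ is at most $\Adv=o(1)$.

\subsection{$\rho\kappa(\Sigma)\ge1+\eps$}

Let $U$ attain $\kappa(\Sigma)$ and put $u=|U|$. Since $\E[y_X(U)]\le t(u/n)^k$, we have $1/\rho\le t(u/n)^{k-1}$, and so $u=\Omega(n)$. By Chebyshev's inequality, $Y(U)\ge(1+\eps/2)Lu$ whp.

Consider lists of $t$ partial assignments that together use exactly $u$ variable--value pairs. A list \emph{demands} the pair $(e,w)$ if one of its members is defined on all of $X_e$ and restricts to $w$ there. Call the list a \emph{certificate} if it demands at least $(1+\eps/2)Lu$ distinct pairs, and $w\in R_e$ for each of them.

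A forced instance whp has a certificate: keep each hidden solution on the variables where its value is selected by $U$. On the other hand, there are at most $(t+1)^{tn}d^u$ lists. Indeed, a list is specified by saying which members are defined and which agree at each variable, and then naming the $u$ values. Given $H$, each list is a certificate of an unforced instance with probability at most $q^{(1+\eps/2)Lu}=d^{-(1+\eps/2)u}$. So an unforced instance has a certificate with probability at most $(t+1)^{tn}d^{-\eps u/2}=o(1)$. This proves Theorem \ref{thm:stat}. \qed

\subsection{Proof of Corollary \ref{cor:T}}

Let $|\Sigma|\le t$. By the inequality of arithmetic and geometric means,
\[
y_X(U)\le\min\Big\{t,\prod_{x\in X}|U_x|\Big\}\le t^{1-1/k}\Big(\prod_{x\in X}|U_x|\Big)^{1/k}\le\frac{t^{1-1/k}}k\sum_{x\in X}|U_x| .
\]
Taking expectations gives $\kappa(\Sigma)\le t^{1-1/k}$. Hence $T(\rho)\ge t$ whenever $t<\rho^{-k/(k-1)}$. In particular $T(\rho)\ge1$.

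For the upper bound, take a prime $b>k^2$ and split the variables into $b$ nearly equal classes indexed by $\mathbb F_b$. Each polynomial $f$ over $\mathbb F_b$ of degree less than $k$ defines the assignment with value $f(i)$ on class $i$. These $b^k$ assignments have distinct restrictions to every scope that meets $k$ classes. The selection $U_x=V_x$ has size $bn$, so $\kappa(\Sigma)\ge b^{k-1}(1-k^2/b)$ for large $n$. Thus $T(\rho)<b^k$ whenever $\rho b^{k-1}(1-k^2/b)>1$. The ratio of consecutive primes tends to one, so $T(\rho)\sim\rho^{-k/(k-1)}$.

Finally let $t=2$. Suppose that the support of $U$ has $wn$ variables, of which $swn$ have $|U_x|=1$. Then $|U|=w(2-s)n$ and
\[
\E[y_X(U)]\le\min\{2w^k,\ w^k(2-s^k)+O(1/n)\}.
\]
Use the first bound for $w\le1/2$ and the second otherwise. This gives $\kappa(\Sigma)\le1/\rho_2+o(1)$. Equality holds for two assignments that agree on $\lfloor sn\rfloor$ variables, where $s$ attains $\rho_2$, by taking $U_x=V_x$. For $k=2$ the minimizer is $s=2-\sqrt2$. \qed

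\section{Proof of Theorem \ref{thm:log}}

\subsection{Below $t^*$}

Let $t=(1-\eps)t^*$. Then $t\le(1-\eps)kL$ and $t(1-1/\delta)=(1-\eps)(k-1)L$. Choose a constant $\delta_1>\delta$ with
\[
t(1-1/\delta_1)\le(1-\eps/2)(k-1)L,
\]
and then $0<\theta<\eps/2$ with $\delta/\delta_1<1-2\theta$. Since $\lambda\ln n\le\delta L$, we can choose $\eta\le\theta/(4k)$ so small that (H1) implies $\Delta/\delta_1\le(1-2\theta)L$. Take $A$ from Proposition \ref{prop:H}, let $\ell=n/(\ln n)^A$, and assume (H1) and (H2).

Let $U$ have connected support $S$ with $|S|\le k\ell$, and write $u_x=|U_x|$. Starting from one variable, list the scopes contained in $S$ so that each contains a variable seen before. A scope is \emph{full} if it brings $k-1$ new variables. These are its \emph{children}, and its remaining variable is its \emph{parent}. Each variable is a child at most once. The scopes bring $|S|-1$ new variables in total. So by (H2), the number of scopes that are not full is at most $(1+\eta)|S|-(|S|-1)=\eta|S|+1$.

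Call $x$ \emph{heavy} if $u_x>k/\theta$, and \emph{light} otherwise. We charge the term $y_e(U)$ of each full scope to its variables.

\textbf{Case 1.} Some child $z$ is heavy. Then $y_e(U)\le kL\le\theta Lu_z$, and we charge this to $z$.

\textbf{Case 2.} All children are light, and some child $z$ has $u_z\ge2$. The numbers $u_z$ of the children then sum to at least $k$, while $y_e(U)\le(1-\eps)kL$. We charge $(1-\eps)Lu_z$ to each child $z$.

\textbf{Case 3.} Every child has $u_z=1$. Then $y_e(U)\le u_x$, where $x$ is the parent. If $x$ is light, this is $O(1)$ and we charge it to a child. If $x$ is heavy, we use $u_x\le t$ to write
\[
u_x\le t(1-1/\delta_1)+u_x/\delta_1\le(1-\eps/2)(k-1)L+u_x/\delta_1 .
\]
We charge $(1-\eps/2)L$ to each child and $u_x/\delta_1$ to $x$.

A light variable $x$ is charged only as a child, and receives at most $(1-\eps/2)Lu_x$. A heavy variable receives at most $\theta Lu_x$ as a child, and at most $\Delta u_x/\delta_1\le(1-2\theta)Lu_x$ as a parent. Adding the scopes that are not full, we get
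\[
Y(U)\le(1-\theta)L|U|+kL(\eta|U|+1)\le(1-\theta/2)L|U|\qquad\text{for }|U|\ge4k/\theta .
\]
Proposition \ref{prop:crit} now proves (a).

\subsection{Above $t^*$}\label{sec:stars}

A \emph{line at $x$} is a pair $(e,w)$, where $x\in X_e$ and $w$ assigns values to the other $k-1$ variables of $X_e$. The line contains the $d$ tuples that extend $w$. It \emph{allows} the value $a$ if the extension by $x=a$ lies in $R_e$. An \emph{$(h,j)$-star} with centre $x$ consists of $j$ lines at $x$, from distinct constraints, and $h$ values allowed by all of them. For $j=O(\ln n)$, the sets of lines that occur in such stars can be listed in time $n^{O(\ln n)}$ by trying all of them.

Here $\delta=\lambda/r_c$. Let $h=\lfloor(1+\eps)t^*\rfloor$. Since $t^*(\delta-1)=(k-1)\delta L$, we can choose a constant $\delta_2$ with $\max\{1,k\rho\}<\delta_2<\delta$ such that $j=\lceil\delta_2L\rceil$ satisfies
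\[
hj-L\big(h+(k-1)j\big)=\Omega(L^2).
\]
Given any $H$ satisfying (H1), the expected number of $(h,j)$-stars in an unforced instance is at most
\begin{equation}\label{eq:nostar}
n2^{\Delta}d^{h+(k-1)j}q^{hj}=\exp(-\Omega(\ln^2n)).
\end{equation}

Take a set $B$ of $\lfloor\beta n\rfloor$ variables, where $\beta>0$ is a small constant. Let $\Sigma=\{a\one_B:1\le a\le h\}$, where $a\one_B$ equals $a$ on $B$ and $0$ elsewhere. For $x\in B$, let $Z_x$ count the scopes that meet $B$ exactly in $x$. If $Z_x\ge j$, then $x$ is the centre of an $(h,j)$-star in the forced instance.

The variable $Z_x$ is binomial with mean $(1+o(1))kr(1-\beta)^{k-1}\ln n$, and $kr<\delta_2r_c<\lambda$. By Stirling's formula and the definition of $\lambda$, we have $\Pr[Z_x=j]\ge n^{-1+\Omega(1)}$ when $\beta$ is small. The $Z_x$ are coordinates of a multinomial vector, so the events $\{Z_x\ge j\}$ are pairwise negatively correlated. By Chebyshev's inequality one of them occurs whp. Searching for a star therefore distinguishes the two laws.

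Let $f$ count the variables that are centres of $(h,j)$-stars. It has constraint degree at most $\Delta$. By \eqref{eq:nostar}, $\E_0[f^2\mid H]=o(1)$ under (H1), whereas $\E_\Sigma[f\mid H]\ge1/2$ whp. So $\Sigma$ is not invisible, which proves (b). \qed

\section{Proof of Theorem \ref{thm:solve}}\label{sec:solve}

Since $k\rho>1$, we can fix an integer $b\ge k$ and $\eta>0$ with
\begin{equation}\label{eq:b}
k\rho\prod_{i<k}(1-i/b)>1+2\eta .
\end{equation}
Split the variables into nearly equal classes $B_1,\dots,B_b$, and define
\[
\Sigma^{(h)}=\{\mathbf 0\}\cup\{a\one_{B_i}:1\le a\le h,\ 1\le i\le b\}.
\]
This configuration has $bh+1$ members. In the analysis we name values as they were before relabelling. The algorithm uses neither these names nor the classes.

A scope is \emph{rainbow} if it meets $k$ classes. A line $(e,w)$ is \emph{true} if $w$ is identically zero, and \emph{false} otherwise. We use three facts.
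\begin{itemize}
\item[(F1)] A true line of a rainbow scope contains $h+1$ hidden tuples, with the values $0,\dots,h$.
\item[(F2)] A false line contains at most one hidden tuple, because a nonzero entry of $w$ determines both $a$ and $i$.
\item[(F3)] Given $H$, any $s$ distinct non-hidden constraint--tuple pairs are all allowed with probability at most $q^s$.
\end{itemize}

Put $\Delta_0=\lceil(1+\eta)L\rceil$. A variable is \emph{rich} if it lies in at least $\Delta_0$ rainbow scopes, and \emph{poor} otherwise. Let $Z$ be the set of variables that share no rainbow scope with a rich variable other than themselves. Two variables of $Z$ are adjacent if they share a scope.

\begin{lemma}\label{lem:false}
If $C$ is a large enough constant and $h=\lceil CL\rceil$, then whp no $(h,\Delta_0)$-star of the forced instance contains a false line.
\end{lemma}

\begin{lemma}\label{lem:Z}
There is a constant $u$ such that whp every component of $Z$ has fewer than $u$ variables.
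\end{lemma}

The algorithm has two steps.

\textbf{Step 1.} Find every line $(e,w)$ that occurs in an $(h,\Delta_0)$-star, and fix $k-1$ variables as $w$ prescribes. Give up if two prescriptions conflict.

\textbf{Step 2.} Split the unfixed variables into components, and give up if one has $u$ or more variables. For each component, search exhaustively for values that satisfy all constraints meeting it.

By Lemma \ref{lem:false}, Step 1 assigns only values of the hidden solution $\mathbf 0$. By (F1), every true line of a rainbow scope at a rich variable occurs in a star. So every variable outside $Z$ gets fixed. By Lemma \ref{lem:Z}, the remaining components have fewer than $u$ variables. Each scope meets at most one of them, and $\mathbf 0$ shows that every search succeeds. The output is therefore a solution. Step 1 takes time $n^{O(\ln n)}$ and Step 2 takes polynomial time. Theorem \ref{thm:solve} thus follows from the two lemmas.

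\subsection{Proof of Lemma \ref{lem:false}}

Condition on $H$ satisfying (H1). Consider stars that have $i\ge1$ false lines and $j$ values greater than $h$, where $i\le\Delta_0$ and $0\le j\le h$.

The centre, the constraints, and the constraints that carry false lines can be chosen in at most $n3^\Delta\le n^{C_0}$ ways, where $C_0$ does not depend on $C$. The false lines can then be chosen in at most $d^{(k-1)i}$ ways. The values can be chosen in at most $d^j\binom{h+1}{h-j}\le d^j(h+1)^{j+1}$ ways.

No hidden tuple has an entry greater than $h$. Together with (F2), this shows that the star requires at least $i(h-1)+(\Delta_0-i)j$ non-hidden tuples to be allowed. We have $d=q^{-L}$, and $h+1\le q^{-\eta L/2}$ for large $n$. By (F3), the expected number of such stars is at most $n^{C_0}(h+1)q^{E}$, where
\[
E=i(h-j-kL)+\eta Lj/2 .
\]

Take $C$ so large that $h\ge4kL$ and $h\ge8k\Delta_0/\eta$. If $j\le h/2$, then $E\ge h/4$. If $j>h/2$, then for large $n$
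\[
E\ge-kL\Delta_0+\eta Lh/4\ge\eta Lh/8\ge h/4 .
\]
Summing over $i$ and $j$ gives at most $n^{C_0+1}d^{-C/4}$, which is $o(1)$ for large $C$. \qed

\subsection{Proof of Lemma \ref{lem:Z}}

We claim that, for a large constant $u$, whp no connected family of at most $u$ scopes covers $u$ poor variables.

The expected number of connected families of at most $u$ scopes is $O(n\ln^un)$. Condition on the scopes of one family, and choose $u$ of the variables it covers; there are $O(1)$ choices. The number of other scopes that are rainbow and meet these variables is binomial. By \eqref{eq:b} its mean is at least $(1+2\eta)uL$ for large $n$. If all $u$ variables are poor, this number is less than $u\Delta_0$. By the Chernoff bound this has probability at most $\exp(-cuL)$, where $c>0$ depends only on $\eta$. The claim follows once $cur_c>1$.

Assume the claim and (H2). Suppose that some $x\in Z$ is rich. All other variables in its rainbow scopes are poor. There are at least $u$ of them, since $\Delta_0\to\infty$ while a bounded set contains only $O(1)$ scopes. So at most $u$ scopes through $x$ cover $u$ poor variables, contrary to the claim.

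Hence all variables of $Z$ are poor. In a component with at least $u$ variables, some $u$ of them would be covered by a connected family of at most $u-1$ scopes. This again contradicts the claim. \qed

\section{Proof of Theorem \ref{thm:sqrt}}

\subsection{The algorithm}

Use $\Sigma^{(h)}$ with $h=\lceil C\sqrt{d\ln n}\rceil$, and condition on $H$. Call a line \emph{dense} if it allows at least $qd+ph/2$ values.

A non-hidden tuple is allowed with probability $q-O(h/D)$, which is at most $q$. By (F2), the expected number of values allowed by a false line is at most $qd+1$. By (F1), for a true line of a rainbow scope it is at least $qd+ph-o(1)$. The number of allowed non-hidden tuples on a line is hypergeometric with sample size at most $d$. By Hoeffding's inequality \cite{Hoe}, it deviates from its mean by $ph/3$ or more with probability at most $2\exp(-2p^2h^2/(9d))$.

There are $kmd^{k-1}$ lines. So for large $C$, whp no false line is dense and every true line of a rainbow scope is dense. Run the algorithm of Section \ref{sec:solve}, using the dense lines in Step 1. It now takes polynomial time, and it succeeds by Lemma \ref{lem:Z}. This proves (a).

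\subsection{The lower bound}

Let $t=|\Sigma|$ and $\ell=(\ln n)^\xi$, and assume (H1) and (H2) with $\eta=1$. Among the functions of one uniform relation, let $\mathcal L_j$ be the space of polynomials of degree at most $j$ that are orthogonal to all polynomials of smaller degree. Put $C_1=2/(pq)$ and $\gamma=2C_1t^2/D$, and recall $\Lambda_P$ from the proof of Proposition \ref{prop:crit}.

\begin{lemma}\label{lem:slice}
Let $P,P'$ be sets of $c\le t$ tuples each, with $|P\cap P'|=z$. Let $g^{(j)}$ be the inner product of the projections of $\Lambda_P$ and $\Lambda_{P'}$ onto $\mathcal L_j$. Then, for large $n$,
\[
|g^{(j)}|\le\sum_{i=0}^j\binom ziC_1^i\,\frac{\gamma^{j-i}}{(j-i)!}.
\]
\end{lemma}

The polynomials of degree at most $\ell$ in all the relations form the orthogonal sum of the spaces $\bigotimes_e\mathcal L_{j_e}$ with $\sum_ej_e\le\ell$. Projecting the likelihood ratio and applying the lemma gives
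\[
1+\Adv^2=\E_{\pi,\pi'}\sum_{\sum j_e\le\ell}\ \prod_eg_e^{(j_e)}
\le\ee^{m\gamma}\sum_{|\Gamma|\le\ell}C_1^{|\Gamma|}\Pr[\,w\in P'_e\text{ for all }(e,w)\in\Gamma\,].
\]
Here we have taken $\pi$ to be the identity, by symmetry, and $\Gamma$ ranges over sets of pairs $(e,w)$ with $w\in P_e$. The hypothesis on $t$ gives $m\gamma\to0$.

View each $(e,w)$ as a hyperedge on $k$ variable--value pairs. A component of $\Gamma$ with $v$ vertices is covered by at most $v-k+1$ of its edges. If the event above occurs, each covering edge is a restriction of $\pi'\sigma$ for some $\sigma\in\Sigma$. Choosing these assignments prescribes the preimage under $\pi'$ of every vertex of $\Gamma$. At most $t\le d/2$ vertices belong to any one variable. So the probability is at most the product of $t^{v-k+1}(2/d)^v$ over the components, and
\[
1+\Adv^2\le(1+o(1))\exp\Big(\sum_{\substack{\Gamma\text{ connected}\\1\le|\Gamma|\le\ell}}C_1^{|\Gamma|}\,t^{v(\Gamma)-k+1}(2/d)^{v(\Gamma)}\Big).
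\]

Fix $v$ with $k\le v\le k\ell$. The vertex set of a connected $\Gamma$ can be built from one edge by adding at most $v-k$ edges, each meeting the current set. So there are at most $mt(2v\Delta t)^{v-k}$ such vertex sets. By (H2), any $k$ variables carry at most four scopes, so each vertex set spans at most $4v^k$ edges. The sum of $C_1^{|\Gamma|}$ over the sets $\Gamma$ on a given vertex set is therefore at most
\[
\min\big\{(1+C_1)^{4v^k},\,(1+4C_1v^k)^\ell\big\}\le\exp\Big(O\big(v(\ell\ln\ln n)^{1-1/k}\big)\Big)=n^{o(1)v}.
\]
We used $\min\{a,a'\}\le a^{1/k}(a')^{1-1/k}$ on the logarithms, and then $\xi<k/(k-1)$. The $o(1)$ is uniform in $v$. Hence the exponent is at most
\[
\sum_{v\ge k}n^{o(1)v}\,\frac{mt^2}{d^k}\Big(\frac{t^2}d\Big)^{v-k}\le\sum_{v\ge k}n^{o(1)v-\eps(v-k+1)}=o(1),
\]
because $v-k+1\ge v/k$. This proves (b), given the lemma.

\subsection{Proof of Lemma \ref{lem:slice}}

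We use the standard harmonic polynomials on a slice of the cube (see \cite{Fil}). Write $I_a=\one[a\in R]$. For $0\le j\le c$, distinct $a_1,\dots,a_j\in P$ and distinct $b_1,\dots,b_j\notin P$, let
\[
\chi=\prod_{i=1}^j(I_{a_i}-I_{b_i}).
\]
A monomial of degree less than $j$ avoids some pair $\{a_i,b_i\}$, and exchanging $a_i$ with $b_i$ changes the sign of $\chi$. Thus $\chi\in\mathcal L_j$. Let $\psi_j$ be the average of all these $\chi$. It is a function of $|R\cap P|$, and $|\psi_j|\le1$. Say that a set \emph{splits} a pair if it contains exactly one of its elements.

We first bound $\|\psi_j\|$ from below. Let $\chi,\chi'$ be two such products. The function $\chi$ vanishes unless $R$ splits all its pairs. Since $t=o(D)$, this event has probability at least $(pq)^j$. Given this event and the part of $R$ outside the pairs, the signs $s_i=I_{a_i}-I_{b_i}$ are independent and uniform.

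Each factor of $\chi'$ is then an affine function of the signs. Its coefficient of $s_i$ is nonnegative, and is at least $1/2$ if the factor involves $a_i$. The conditional mean of $\chi\chi'$ is the permanent of the $j\times j$ matrix of these coefficients. So $\langle\chi,\chi'\rangle\ge0$ always, and $\langle\chi,\chi'\rangle\ge(pq/2)^j$ when both products use the same $j$ elements of $P$. Averaging gives
\[
\|\psi_j\|^2\ge C_1^{-j}\binom cj^{-1}.
\]

The functions $\psi_0,\dots,\psi_c$ are nonzero and orthogonal. So they span all functions of $|R\cap P|$, including $\Lambda_P$. Hence $g^{(j)}=0$ for $j>c$, and for $j\le c$
\[
g^{(j)}=\frac{\langle\Lambda_P,\psi_j\rangle\langle\psi_j,\Lambda_{P'}\rangle}{\|\psi_j\|^2}.
\]
Since $\Lambda_P$ and $\Lambda_{P'}$ are probability densities, $|\langle\Lambda_P,\psi_j\rangle|\le1$ and $|\langle\chi,\Lambda_{P'}\rangle|\le1$. By the exchange argument, $\langle\chi,\Lambda_{P'}\rangle=0$ unless $P'$ splits every pair of $\chi$. Classifying such $\chi$ by the number $i$ of elements $a_1,\dots,a_j$ that lie in $P'$, we obtain
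\[
|g^{(j)}|\le C_1^j\binom cj\sum_{i=0}^j\binom ji\frac{\binom zi}{\binom ci}\Big(\frac{c}{D-c}\Big)^{j-i}
=C_1^j\sum_{i=0}^j\binom zi\binom{c-i}{j-i}\Big(\frac c{D-c}\Big)^{j-i}.
\]
The lemma follows from $\binom{c-i}{j-i}\le t^{j-i}/(j-i)!$ and $c/(D-c)\le2t/D$. \qed

\section{Proof of Proposition \ref{prop:mean}}\label{sec:mean}

Let $t=|\Sigma|$. Relabelling does not affect the law of $N$, so we omit it. Let $\omega$ be a uniform assignment, and let $sn$ be the number of variables with $\omega(x)\in V_x$. Given $\omega$, the constraints are satisfied independently, each with probability between $q-t/D$ and $q+ps^k$. Since $\E_0[N]=d^nq^m$,
\[
(1-t/K)^m\le\frac{\E_\Sigma[N]}{\E_0[N]}\le\E\big[\ee^{m\varphi(s)}\big],\qquad\varphi(s)=\ln(1+ps^k/q).
\]
The left side tends to one. On the right, a given value $s>0$ has probability at most $(\ee t/(sd))^{sn}$. Fix $1/k<\beta<\alpha$, and a constant $s_1>0$ with $rps_1^{k-1}/q<\alpha-\beta$.
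\begin{itemize}
\item For $s\le n^{-\beta}$ we have $m\varphi(s)=o(1)$, so these terms contribute at most $1+o(1)$.
\item For $n^{-\beta}<s\le s_1$ the term is at most $\big(\ee t\,n^{\beta-\alpha+rps_1^{k-1}/q}\big)^{sn}$.
\item For $s>s_1$ we use that $k\ge1/q$ makes $\varphi$ convex on $[0,1]$, as in \cite{XL00}. Thus $\varphi(s)\le s\ln(1/q)$, and the term is at most $(\ee t\,d^{\rho-1}/s_1)^{sn}$.
\end{itemize}
In the last two cases the base is $n^{-\Omega(1)}$, so these terms sum to $o(1)$. \qed

\section{Hiding maximum independent sets in graphs}\label{sec:mis}

For $k=2$, an instance defines a graph with one clique of $d$ vertices for each variable and one edge for each forbidden tuple. Solutions correspond to independent sets of size $n$, which are maximum. Following \cite{JP}, Zhou \cite{Zhou} proposed hidden independent sets of this kind as private keys, and noted that several can be hidden in one graph.

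Our results show that related keys can be unsafe. Let $r>r_c/2$, and suppose that the partition into cliques is public. If the hidden sets are those of $\Sigma^{(h)}$, with $h$ as in Theorem \ref{thm:solve} or Theorem \ref{thm:sqrt}(a), then whp a maximum independent set is found in quasi-polynomial or polynomial time, respectively.

The only change is that the graph merges constraints on the same pair of variables. Merging creates no new star or dense line, and it keeps all hidden tuples. Whp each variable loses at most one scope, since the expected number of exceptions is $O(\ln^4n/n)$. It therefore suffices to define rich variables with $\Delta_0+1$ in place of $\Delta_0$, which does not affect the proof of Lemma \ref{lem:Z}.

\section{Conclusions}\label{sec:concl}

The number of arbitrary solutions that model RB can hide depends on what is to be preserved. It is bounded for the distribution, and of order $\ln n$ for tests of nearly linear constraint degree. For $r>r_c/k$, a logarithmic number can make forced instances solvable in quasi-polynomial time, and $O(\sqrt{d\ln n})$ can make them solvable in polynomial time.

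Three questions remain. First, what is the best constant in Theorem \ref{thm:solve}? Detection is governed by the maximum degree of $H$, and we expect solving to be governed by the average degree. Second, what is the right exponent in Theorem \ref{thm:sqrt}(b) when $1/k<\alpha<1/(k-1)$? Third, for $\rho_2<\rho<1$, is there an efficient reduction from solving unforced instances to solving instances with two arbitrary hidden solutions, even though the two distributions can be asymptotically singular?

\begin{thebibliography}{99}
\bibitem{AJM} D. Achlioptas, H. Jia and C. Moore, Hiding satisfying assignments: two are better than one, \emph{J. Artif. Intell. Res.} 24 (2005), 623--639.
\bibitem{Ahm} A. Ahmadi, K. Banihashem, I. Gholami, M. T. Hajiaghayi and J. Olkowski, Quiet planting for $k$-SAT, multiple solutions of arbitrary geometry, arXiv:2606.15979.
\bibitem{EH} D. Elimelech and W. Huleihel, Detecting arbitrary planted subgraphs in random graphs, arXiv:2503.19069.
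\bibitem{Fil} Y. Filmus, An orthogonal basis for functions over a slice of the Boolean hypercube, \emph{Electron. J. Combin.} 23 (2016), P1.23.
\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{Hop} S. Hopkins, \emph{Statistical inference and the sum of squares method}, PhD thesis, Cornell University, 2018.
\bibitem{JP} A. Juels and M. Peinado, Hiding cliques for cryptographic security, \emph{Des. Codes Cryptogr.} 20 (2000), 269--280.
\bibitem{KZ} F. Krzakala and L. Zdeborov\'a, Hiding quiet solutions in random constraint satisfaction problems, \emph{Phys. Rev. Lett.} 102 (2009), 238701.
\bibitem{Kuc} L. Ku\v{c}era, Expected complexity of graph partitioning problems, \emph{Discrete Appl. Math.} 57 (1995), 193--212.
\bibitem{Kun} D. Kunisky, Low coordinate degree algorithms II: categorical signals and generalized stochastic block models, arXiv:2412.21155.
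\bibitem{LLX} L. Li, T. Liu and K. Xu, Exact phase transition of backtrack-free search with implications on the power of greedy algorithms, arXiv:0811.3055.
\bibitem{Mao} S. Mao, The polynomial-time low-degree conjecture is false, arXiv:2607.20318.
\bibitem{XBHL} K. Xu, F. Boussemart, F. Hemery and C. Lecoutre, Random constraint satisfaction: easy generation of hard (satisfiable) instances, \emph{Artificial Intelligence} 171 (2007), 514--534.
\bibitem{XL00} K. Xu and W. Li, Exact phase transitions in random constraint satisfaction problems, \emph{J. Artif. Intell. Res.} 12 (2000), 93--103.
\bibitem{XL06} K. Xu and W. Li, Many hard examples in exact phase transitions, \emph{Theoret. Comput. Sci.} 355 (2006), 291--302.
\bibitem{XZLG} W. Xu, P. Zhang, T. Liu and F. Gong, Solution space structure of random constraint satisfaction problems with growing domains, \emph{J. Stat. Mech.} (2015), P12006.
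\bibitem{YZZ} X. Yu, I. Zadik and P. Zhang, Counting stars is constant-degree optimal for detecting any planted subgraph, arXiv:2403.17766.
\bibitem{Zhou} G. Zhou, Hiding solutions in model RB: forced instances are almost as hard as unforced ones, arXiv:2103.06649.
\end{thebibliography}

\end{document}
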